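# BUYING PRECISION FROM AN UNKNOWN PROVIDER IN PREDICTION-POWERED TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap judgments, corrected by audits, can replace many expert labels in a hypothesis test. When they come from a self-interested provider, the buyer may know neither their cost nor their accuracy, and cannot observe effort. We determine exactly what such a buyer can guarantee with a large budget. Each review technology has a first-best gain $r$: the best valid test is as powerful as one using $1+r$ times the expert labels that the budget would buy. We prove that one mechanism can guarantee a nondecreasing gain $\Gamma(r)$ against every technology if and only if $\int_0^\infty \Gamma(r)r^{-2}\,dr\le 1$. The impossibility covers all interactive protocols and payment rules. The guarantee is attained by a menu of contracts in which the provider promises a standard error, designs the audits, and keeps what remains of a grant. Payments are nonnegative, the budget is never exceeded, and the test has finite-sample validity under arbitrary behavior. A known lower bound on $r$ can be approached arbitrarily closely, and a buyer who knows nothing can secure $r/(2+|\log r|)^2$. Per-item payments can be limited to order $\sqrt r$ even when the technology is known. Competition between two equally capable providers removes the logarithmic loss.

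## 1 INTRODUCTION

Suppose a laboratory has money for $N$ expert judgments and wants to know whether a new language model beats an old one. An outside service offers to help. It may own several automated judges, pass hard items from one to another, or employ people. The laboratory does not know what these procedures cost or how accurate they are. It cannot see which are used and cannot assume that the answers are honest. How much more can it learn by spending some of its money on the service?

Anonymous (2026) studies a provider with two procedures whose costs and error rates lie in known ranges. The contract pays a base amount and a bonus for matching a randomly audited label, and the test keeps its level whatever the provider reports. That analysis optimizes within one family of contracts. It does not determine whether other contracts do better, or what is possible when no ranges are available.

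We answer both questions for large budgets. A review technology has a *first-best gain* $r\ge0$. Even a laboratory that ran the procedures itself at cost could obtain no more than the power of $(1+r)N$ expert labels from a robustly valid test. Our main theorem says that a laboratory with no knowledge of the technology can secure the power of $\{1+\Gamma(r)\}N$ labels, for all technologies at once, exactly when

$$\int_0^\infty \frac{\Gamma(r)}{r^2}\,dr\le 1. \tag{1}$$

The condition remains necessary if effort is observed, accuracy is known, reports are trusted, and fines are allowed. In this sense the provider's private knowledge of its costs accounts for the whole loss. Hidden effort, unknown accuracy, arbitrary reporting, and limited liability add nothing to it.

The mechanism pays for the precision of the whole study. The provider may propose any audit design that is unbiased regardless of its own answers. The laboratory can check this property without a model, and can measure the precision delivered through a sum of squares. Audits are charged to the provider's grant, so the provider gains by minimizing the combined cost of reviewing and auditing.

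## 2 Related Work

Prediction-powered and active inference correct predictions with sampled labels (Robins et al., 1994; Angelopoulos et al., 2023; Zrnic and Candès, 2024). Angelopoulos et al. (2025) minimize cost times variance for one cheap rater, and Cowen-Breen et al. (2026) and Brawand et al. (2026) allocate a budget among several. These predictors have known prices and no incentives. Our benchmark extends the same criterion to adaptive review by an untrusted party. Its proof uses the duality of optimal design (Elfving, 1952; Sagnol, 2011). Our test uses the heat-equation betting strategy of Shafer and Vovk (2001).

Anonymous (2026) supplies our starting model, including the combination of validity under arbitrary reports with power under rational ones. Cai et al. (2015) and Liu et al. (2025) pay data sources for hidden effort. Bastani and Cachon (2025) and Yin et al. (2026) show that accuracy bonuses become expensive when a free predictor is accurate. Yin et al. respond with tasks on which that predictor is made to fail, a form of control our principal lacks. Hu et al. (2026) run an auction for statistical information and check a seller's reported variance against the delivered data. This is the closest precedent for our delivery check. Here the provider chooses its effort and can bias its reports, and we characterize the guarantees of all mechanisms.

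Several economic ingredients are classical: screening a seller with private costs (Baron and Myerson, 1982), fixed-price contracts (Laffont and Tirole, 1986), and pooling performance across tasks (Radner, 1985; Laux, 2001). Carroll (2015) studies contracts when the agent's actions are unknown. Chan and Chen (2014) prove a logarithmic loss for a buyer who purchases verifiable units from one seller under a budget, and our necessity proof sums incentive constraints as theirs does. The integral in (1), taken over $[1,\infty)$, also characterizes the capital calibrators of Dawid et al. (2011).

## 3 Problem Formulation

The laboratory is the principal and the service is the provider. Money is measured so that one gold label costs one unit.

### 3.1 Population and Review Technology

Items are independent and identically distributed. Each has a gold label $Y$ in a known finite set $\mathcal Y\subset[0,1]$, with mean $\mu$ and variance $\sigma^2>0$.

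A *review tree* is a finite rooted tree of states. Every item starts at the root $\varnothing$. At state $s$, finitely many procedures are available, possibly none. Procedure $e$ costs $c(s,e)\ge0$ and moves the item to a state in its own set of children $\mathrm{ch}(s,e)$. Only the provider sees the procedure and its result. A *channel* specifies the probabilities $\Pr(s'\mid s,e,Y)$.

An *instance* consists of a tree, its costs, a channel, and a label law, with all these probabilities positive. The two-effort model of Anonymous (2026) has two procedures at the root and none elsewhere. Larger trees describe confidence scores, cascades of judges, and effort chosen after a first look.

### 3.2 Mechanisms and the Provider's Response

A *mechanism with budget $N$* is any protocol with a bounded number of steps in which the principal draws items, shows them to the provider, buys labels, exchanges messages, and randomizes. Labels may be bought openly or secretly, before or after review. The provider may work on shown items in any order. The principal learns about items only through labels and messages.

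The mechanism ends with a payment $T\ge0$. For each null $H_0:\mu\le\mu_0$ and each level $\alpha$, it also returns a rejection probability $\phi(\mu_0,\alpha)$. The payment plus the number of labels bought never exceeds $N$.

The provider knows the instance and maximizes expected payment minus review cost. A *best response* is any strategy whose payoff is within $\sqrt N$ of the supremum. Appendix C.1 discusses a provider who does not know the label law.

### 3.3 Error Requirements and Efficiency

A mechanism is *valid* if

$$\mathbb E\,\phi(\mu_0,\alpha)\le\alpha \tag{2}$$

for every $\mu_0$ and $\alpha$, every label law with mean at most $\mu_0$, and every provider behavior. This includes a provider who sees the gold label of each item shown to it.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of mechanisms and strategies has *efficiency at least $f$* at an instance if

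$$\liminf_{N\to\infty}\mathbb E\,\phi\big(\mu-h\sigma/\sqrt N,\alpha\big)\ge\Phi\big(h\sqrt f-z_\alpha\big)\quad\text{for all }h>0,\ \alpha\in(0,1). \tag{3}$$

The right side is the limiting power of the $z$-test on $fN$ gold labels. Gold-only testing has efficiency one, and $1/f$ is the relative budget needed for a given level and power.

## 4 Prediction-Powered Testing With Delegated Audits

### 4.1 Audit Plans and the First-Best Gain

A *policy* is a deterministic rule for one item. On the basis of what it has observed, it runs a procedure, buys the label if it has not yet done so, or stops. Its *outcome* is $(s,y)$ if it stops at state $s$ having bought label $y$, and $(s,*)$ if it has not bought the label.

A *plan* draws one of finitely many policies at random and outputs a number $W$ determined by the draw and the outcome. It must satisfy

$$\mathbb E[W\mid Y=y]=y\quad\text{for every }y\text{ and every channel on the tree.} \tag{4}$$

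It suffices to check the finitely many deterministic channels, so (4) can be verified without knowing the instance. The standard example obtains a report $U$, audits according to $A\sim\mathrm{Bernoulli}(\pi)$, and outputs

$$W=m_U+\frac A\pi(Y-m_U) \tag{5}$$

for fixed predictions $m_U$.

At a given instance, let $C$ be a plan's expected cost of review and labels, and let $V=\operatorname{Var}(W)$. Condition (4) implies $V\ge\sigma^2$. Define

$$F=\inf_{\text{plans}}CV,\qquad r=\frac{\sigma^2}{F}-1. \tag{6}$$

No interaction across items improves on this one-item quantity. The proof is in Appendix A.

**Theorem 4.1** (Limit on efficiency). *At every instance, $0<F\le\sigma^2$. Suppose valid mechanisms and arbitrary provider strategies have efficiency at least $f$, and let $K_N$ be their total cost of reviews and labels. Then*

$$f\le(1+r)\liminf_{N\to\infty}\mathbb E K_N/N.$$

*In particular, best responses never give efficiency above $1+r$.*

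### 4.2 Contracting for a Standard Error

To *execute* a plan, the principal secretly draws the policy. It asks the provider for the result of each procedure that the policy calls for, accepts the answers, and buys the label when the policy says to. It reveals nothing else until the item is finished. A missing answer is replaced by a fixed one.

The contract uses a grant schedule $\tau:[0,\infty)\to[0,1]$ with $\tau(0)=0$. A provider who promises gain $k$ controls a fraction $\tau(k)$ of the usable budget $N'$. It must replace the labels that this money would have bought and supply the equivalent of $kN'$ more.

**Algorithm 1** Fixed-price purchase of precision

*Require:* budget $N\ge3$ and schedule $\tau$. Set $\varepsilon=\min\{1/16,N^{-1/9}\}$, fee $B=\sqrt\varepsilon N$, and $N'=N-\lceil\varepsilon N\rceil-B$.

1. Buy and publish $\lceil\varepsilon N\rceil$ pilot labels. Let $\nu$ be their mean and $\hat\sigma^2$ the larger of $\varepsilon$ and their empirical variance.
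2. The provider promises $k\in[0,1/\varepsilon]$. Put $t=\tau(k)$ and $q=k+t$. If $k=0$, pay $B$ and go to Step 5.
3. The provider submits an integer $n\in[qN',N^2]$ and a plan with $|W|\le1/\varepsilon$ on any tree with at most $N$ states. Put $w=qN'/n$. Execute the plan on $n$ fresh items in turn, charging its labels to a grant of $tN'$.
4. The provider *defaults* if less than one unit of the grant remains when an item is due to begin, or if
$$w^2\sum_{i=1}^n(W_i-\nu)^2>qN'\hat\sigma^2.$$
On default, pay nothing and end without rejecting. Otherwise pay $B$ plus the unspent grant.
5. Buy $\lfloor(1-t)N'\rfloor$ fresh labels and append them as observations $W_i=Y_i$ with weight $w_i=1$. The provider's observations have weight $w_i=w$. Apply the test below.

### 4.3 The Test

The total weight $I=qN'+\lfloor(1-t)N'\rfloor$ is fixed before these observations are collected. For $\mu_0\in[0,1]$, put

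$$S^2=(1+2\varepsilon)I\hat\sigma^2,\qquad \xi_i=\frac{w_i(W_i-\mu_0)}S,\qquad X_j=\sum_{i\le j}\xi_i,\qquad Q_j=\sum_{i\le j}\xi_i^2.$$

Every $|\xi_i|$ is at most $b=2/(\varepsilon S)$. Let

$$u_z(X,Q)=\Phi\Big(\frac{X-z}{\sqrt{1-Q}}\Big),$$

and write $u_z'$ for its derivative in $X$. With $z=z_{\alpha(1-\sqrt\varepsilon)}$, define the wealth

$$M_0=\alpha,\qquad M_i=M_{i-1}+u_z'(X_{i-1},Q_{i-1})\,\xi_i. \tag{7}$$

Betting stops permanently before step $i$ if $Q_{i-1}>1-\varepsilon$ or $M_{i-1}<b\,u_z'(X_{i-1},Q_{i-1})$. The test rejects with probability $\min\{1,M\}$, where $M$ is the final wealth.

**Proposition 4.2** (Validity and budget). *Algorithm 1 is valid for every $N$ and every schedule. Its payment is nonnegative and its total expenditure is at most $N$.*

Appendix B proves this and analyzes cost and power.

## 5 Contracts When Review Technology Is Unknown

### 5.1 The Attainable Guarantees

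A sequence of valid mechanisms *guarantees* $\Gamma$ if, at every instance, every sequence of best responses has efficiency at least $1+\Gamma(r)$.

**Theorem 5.1** (Characterization). *Let $\Gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and left-continuous, with $\Gamma(0)=0$. Some sequence of valid mechanisms guarantees $\Gamma$ if and only if (1) holds. In that case Algorithm 1 guarantees it with*

$$\tau(k)=\int_0^\infty\frac{\min\{k,\Gamma(s)\}}{s^2}\,ds. \tag{8}$$

*Condition (1) is necessary even if the guarantee is required only for two-effort instances and for one sequence of best responses at each.*

The proof is in Appendix C. Delivering precision $qN'$ costs the provider about $qN'/(1+r)$ at best, whatever it reports. Its profit from promising $k$ is therefore proportional to $r\tau(k)-k$. Schedule (8) makes $\Gamma(r)$ the smallest maximizer.

**Corollary 5.2** (Three levels of knowledge).

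1. *For each $r_0>0$, efficiency $1+r_0$ can be guaranteed at all instances with $r>r_0$. Over any class of instances, the supremum of worst-case efficiency is therefore $1+\inf r$.*
2. *For $0<r_-\le r_+$, the gain $\theta\min\{r,r_+\}$ can be guaranteed at all $r>r_-$ if and only if $\theta\le1/\{1+\log(r_+/r_-)\}$.*
3. *The gain $r/(2+|\log r|)^2$ can be guaranteed at every $r>0$. No positive multiple of $r/\log r$ can be guaranteed at all large $r$.*

*Proof.* The integrals in (1) equal $1$, $\theta\{1+\log(r_+/r_-)\}$, and $1$, respectively, while $\int^\infty dr/(r\log r)$ diverges. The upper bound in the first part is Theorem 4.1. ∎

Each of these mechanisms has efficiency at least one at every instance. The third strictly improves on gold-only testing whenever any valid mechanism could.

### 5.2 Free Predictions

When all procedures are free, the principal would like to spend its whole budget on audits. This goal conflicts with buying costly effort, because a provider with free procedures can imitate one who must be paid.

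**Proposition 5.3** (Rent on free predictions). *Suppose valid mechanisms guarantee a function $\Gamma$ as in Theorem 5.1, and $\int_0^\infty\Gamma(r)r^{-2}dr>\theta$. There is an instance with only free procedures at which best responses give efficiency at most $(1-\theta)(1+r)$.*

### 5.3 Competing Providers

Now let there be two or more providers, each with its own tree, costs, and channel. Let $r_{(2)}$ be the second-largest of their gains. Fix $\zeta\in(0,1/4]$ and give each provider an equal share $B$ of $\zeta N$ as its fee, so that $N'=N-\lceil\varepsilon N\rceil-\zeta N$.

Replace Step 2 by sealed bids for $k$, in multiples of $\varepsilon$. If all bids are zero, set $k=t=0$. Otherwise a highest bidder receives the contract at its own bid, with $t=1$. Each provider receives its fee unless it defaults. An *equilibrium* is a profile of mutual best responses. One exists, because the bidding game after each pilot is finite and the winner then acts alone.

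**Theorem 5.4** (Competition). *This mechanism is valid, and every sequence of equilibria has efficiency at least $(1-\zeta)(1+r_{(2)})$.*

Thus two providers with the same unknown gain $r$ bring the principal arbitrarily close to efficiency $1+r$.

## 6 Comparison With Per-Item Contracts

Call a mechanism *per-item* if, after an opening exchange of messages, it fixes a number of items and a one-item protocol. It applies that protocol independently to each item in turn and pays a sum of nonnegative amounts, each determined by one item's record. This includes the contracts of Anonymous (2026), and nonnegative scoring rules with report-dependent audits.

**Proposition 6.1** (Square-root loss). *There are two-effort instances with arbitrarily large $r$ at which valid per-item mechanisms have efficiency at most $2\sqrt{1+r}$ under best responses. This holds even if they are designed for the instance and meet the budget only in expectation.*

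Appendix D gives the proof. On these instances, a principal who knows nothing and uses Corollary 5.2(3) outperforms every per-item contract by an unbounded factor.

The difference also appears at moderate gains. With $\mu=1/2$, symmetric error $\eta$, and review cost $c$, put $v=\eta(1-\eta)$. Plan (5) with conditional-mean predictions has $CV=(c+\pi)(1/4-v+v/\pi)$. When $\pi=\sqrt{cv/(1/4-v)}\le1$, this gives

$$\frac1{1+r}\le4\Big\{\sqrt{c(1/4-v)}+\sqrt v\Big\}^2. \tag{9}$$

Table 1 evaluates (9) at the worst corner of four technology ranges in Anonymous (2026). By Corollary 5.2(1), these ratios can be approached throughout each range.

Table 1: Limiting cost relative to gold-only testing. The bonus column is the optimized local ratio in Table 7 of Anonymous (2026).

| Worst error $\eta$ | Worst cost $c$ | Agreement bonus | Algorithm 1, at most |
|---|---|---|---|
| 0.010 | 0.0040 | 0.155 | 0.069 |
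| 0.048 | 0.0044 | 0.343 | 0.238 |
| 0.050 | 0.0040 | 0.326 | 0.243 |
| 0.080 | 0.0044 | 0.477 | 0.358 |

## 7 Discussion

Validity under arbitrary reporting makes precision verifiable, and verifiable precision can be bought at a fixed price. The remaining difficulty is that of buying from a monopolist with unknown costs. Condition (1) describes it exactly.

Validity and the budget constraint hold in finite samples. The efficiency results are limits at each fixed instance, and the tuning constants were chosen for short proofs. Small studies would need different tuning. The model also assumes risk neutrality and constant unit costs. Setup costs, and guarantees that depend separately on review and audit expenditure, remain open.

## SUPPLEMENTARY MATERIAL

Appendix A bounds the information available to any mechanism. Appendix B establishes the validity, delivery cost, and power of Algorithm 1. Appendix C proves the results of Section 5, and Appendix D treats per-item payments. Constants in asymptotic notation may depend on the instance and on fixed parameters, but not on the provider's strategy.

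## A INFORMATION BOUNDS

### A.1 Arrays and Directions

Let $\mathcal L$ be the finite-dimensional space of real arrays $\psi(s,y)$ satisfying

$$\sum_{s'\in\mathrm{ch}(s,e)}\psi(s',y)=\psi(s,y)\quad\text{for all }s,e,y.$$

Write $\psi(s,*)=\sum_y\psi(s,y)$. A label law and a channel give an array in $\mathcal L$: multiply $\Pr(Y=y)$ by the transition probabilities along the path to $s$. Conversely, every positive array in $\mathcal L$ with $\psi(\varnothing,*)=1$ arises in this way. Let $\rho$ be the array of the true instance.

For a policy $d$, let $O_d$ be its set of outcomes and $C_d$ its expected cost. Outcome $o\in O_d$ has probability $\rho(o)$. Induction on the steps of the policy gives

$$\sum_{o\in O_d}\psi(o)=\psi(\varnothing,*),\qquad\psi\in\mathcal L. \tag{10}$$

A *direction* is an array $\ell\in\mathcal L$ with $\ell(\varnothing,*)=0$ and $\sum_y y\,\ell(\varnothing,y)=1$. For small $\delta$, the array $\rho-\delta\ell$ describes an instance with mean $\mu-\delta$. Define

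$$J_d(\ell)=\sum_{o\in O_d}\frac{\ell(o)^2}{\rho(o)}.$$

**Lemma A.1.** *Let $\ell$ be a direction and $\chi\ge0$ a function of outcomes with $J_d(\ell)\le\sum_{o\in O_d}\rho(o)\chi(o)$ for every policy $d$. Suppose valid mechanisms and strategies have efficiency at least $f$. If $o_i$ records item $i$'s true final state and its label if bought, then*

$$f\le\sigma^2\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_i\chi(o_i).$$

*Proof.* Give each item a table containing its label and the result that each procedure would return at each state. Draw these results independently given the label. Represent both parties' randomization by independent seeds.

Put $\delta=\sigma/\sqrt N$. Let $P$ and $P'$ be the laws of the seeds and the full history, including private results, under $\rho$ and $\rho-\delta\ell$. The same strategies are used under both. Given the seeds, a feasible history occurs exactly when each item's table agrees with its outcome $o_i$. Hence

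$$\frac{dP'}{dP}=\prod_i(1-\delta a_i),\qquad a_i=\frac{\ell(o_i)}{\rho(o_i)}.$$

Given the seeds and all other tables, the actions taken on item $i$ form a policy $d$. By (10), the conditional mean of $a_i$ is zero, and its conditional second moment is $J_d(\ell)$. The $a_i$ are bounded by a constant. Expanding the logarithm gives

$$D_{\rm KL}(P\|P')\le\frac{\delta^2}2\{1+O(\delta)\}\,\mathbb E\sum_i\chi(o_i). \tag{11}$$

A provider who sees labels can simulate the channel of $P'$. Thus (2) applies under $P'$ with $\mu_0=\mu-\delta$. By the Neyman–Pearson lemma, the randomized likelihood-ratio $p$-value is uniform under $P'$ and satisfies $P(p\le\alpha)\ge\mathbb E_P\phi(\mu_0,\alpha)$ for every $\alpha$. Put $Z=\Phi^{-1}(1-p)$. It is standard normal under $P'$, and (3) with $h=1$ gives $\liminf P(Z\ge z)\ge\Phi(\sqrt f-z)$.

Let $G$ be standard normal. For every bounded, continuous, nondecreasing $g$, the variational inequality $D_{\rm KL}(P\|P')\ge\mathbb E_Pg(Z)-\log\mathbb E_{P'}e^{g(Z)}$ now yields

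$$\liminf D_{\rm KL}(P\|P')\ge\mathbb E\,g(G+\sqrt f)-\log\mathbb E\,e^{g(G)}.$$

Along truncations of $g(z)=\sqrt f\,z$, the right side tends to $f/2$. Combine this with (11). ∎

### A.2 Proof of Theorem 4.1

Buying the label is a plan, so $F\le\sigma^2$. For positivity, take a direction with $\ell(s',y)=\ell(s,y)/|\mathrm{ch}(s,e)|$ at every branch. It has $\ell(s,*)=0$ everywhere. Thus $J_d(\ell)>0$ only if $d$ sometimes buys the label, in which case $C_d>0$. There are finitely many policies, so $J_d(\ell)\le aC_d$ for a constant $a$.

Consider a plan that uses policy $d_j$ with probability $\lambda_j$ and output $W_j$. Unbiasedness at $\rho$ and $\rho-\delta\ell$, followed by Cauchy–Schwarz, gives

$$1=\sum_j\lambda_j\sum_{o\in O_{d_j}}\{W_j(o)-\mu\}\ell(o)\le\sqrt{V\cdot aC}.$$

Hence $F\ge1/a$.

We next find one direction satisfying $J_d(\ell)\le C_d/F$ for all $d$. For a function $g$ on $O_d$, put $\|g\|_d^2=\sum_{o\in O_d}\rho(o)g(o)^2$. For a linear functional $\Lambda$ on $\mathcal L$, define

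$$\|\Lambda\|=\inf\Big\{\sum_d\sqrt{C_d}\,\|g_d\|_d:\ \Lambda(\psi)=\sum_d\sum_{o\in O_d}g_d(o)\psi(o)\text{ on }\mathcal L\Big\}.$$

Every pair $(s,y)$ is an outcome of some policy, so this is a finite seminorm.

Let $\Lambda_0(\psi)=\sum_y(y-\mu)\psi(\varnothing,y)$ and take any representation $(g_d)$ of it. For $\gamma>0$, draw $d$ with probability

$$\lambda_d\propto\frac{\|g_d\|_d+\gamma}{\sqrt{C_d+\gamma}},$$

and output $W=\mu+g_d(o)/\lambda_d$. Under any label law and channel with array $\psi$, its mean is $\mu+\Lambda_0(\psi)$, which is the label mean. This is therefore a plan, and

$$CV=\Big(\sum_d\lambda_dC_d\Big)\Big(\sum_d\frac{\|g_d\|_d^2}{\lambda_d}\Big)\le\Big\{\sum_d(\|g_d\|_d+\gamma)\sqrt{C_d+\gamma}\Big\}^2.$$

Letting $\gamma\downarrow0$ shows that $\|\Lambda_0\|\ge\sqrt F$.

The Hahn–Banach theorem now gives $\ell\in\mathcal L$ with $\Lambda_0(\ell)=1$ and $|\Lambda(\ell)|\le\|\Lambda\|/\sqrt F$ for all $\Lambda$. Apply this to the functional represented by one policy $d$ and $g_d=\ell/\rho$. The result is $J_d(\ell)\le\sqrt{C_dJ_d(\ell)/F}$, so $J_d(\ell)\le C_d/F$. The policy that stops immediately forces $\ell(\varnothing,*)=0$, so $\ell$ is a direction.

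Use Lemma A.1 with $\chi(o)$ equal to the cost of outcome $o$ divided by $F$. This proves the stated bound. Finally, doing no review gives the provider a nonnegative payoff. A best response therefore has expected review cost at most $\mathbb ET+\sqrt N$, and $\mathbb EK_N\le N+\sqrt N$. ∎

## B VALIDITY, DELIVERY, AND POWER

The arguments in this appendix apply both to Algorithm 1 and to the auction of Section 5.3. Let $\mathcal F_0$ contain the pilot, the providers' seeds, and all choices made before the first subsequent item. Let $\mathcal F_i$ add everything about the first $i$ such items.

### B.1 Proof of Proposition 4.2

Condition on $\mathcal F_{i-1}$ and on everything the provider could learn about item $i$, including its label. The requests and answers so far on this item are encoded by the current state of the submitted tree. The provider sees nothing else about the principal's draw. Its answers therefore form a deterministic channel that does not depend on that draw. By (4),

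$$\mathbb E[W_i\mid\mathcal F_{i-1},Y_i]=Y_i,\qquad\mathbb E[W_i\mid\mathcal F_{i-1}]=\mu. \tag{12}$$

The same holds for the principal's own labels.

Freeze the wealth on default. The bets in (7) are predictable and nonnegative, and the stopping rule keeps wealth nonnegative. When $\mu\le\mu_0$, wealth is a supermartingale with boundedly many steps, so $\mathbb E\phi\le\mathbb EM\le\alpha$.

Each item uses at most one label, so the grant is never overdrawn. Expenditure is at most the pilot, the fees, and $tN'+(1-t)N'$. These sum to $N$. ∎

### B.2 The Cost of Delivery

From now on $N$ is large, so $N=\varepsilon^{-9}$ and $I\ge N/2$. Write $x=F/\sigma^2=1/(1+r)$. Call the pilot *good* if $|\nu-\mu|+|\hat\sigma-\sigma|\le\varepsilon^3$. By Chebyshev's inequality, it is good with probability $1-O(\varepsilon^2)$.

**Lemma B.1.** *(a) Let $K$ be the provider's review cost plus the labels charged to its grant. Under every strategy,*

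$$\Pr\{\text{no default and }K<xqN'-3\varepsilon N\}=O(\varepsilon^2).$$

*(b) Fix $\gamma>0$. For all large $N$, after any good pilot and for any contract with $t-xq\ge\gamma$, the provider can obtain expected payoff at least $B+(t-xq-\gamma)N'$.*

*Proof.* (a) The claim is trivial when $k=0$. Otherwise condition on $\mathcal F_0$ with a good pilot. Let $K_i$ be the cost of the procedures really run on item $i$ while it is open, plus its label if bought.

Fix $\mathcal F_{i-1}$. For each value of the principal's draw, these actions form a policy on the true tree, and $W_i$ is a function of its outcome. By (12), which holds whatever the true channel, the handling of item $i$ is a plan on the true tree. Its conditional cost $C$ and variance $V$ thus satisfy $CV\ge F=x\sigma^2$. By the arithmetic–geometric mean inequality,

$$D_i=\frac{K_i}x+\frac{w^2(W_i-\mu)^2}{\sigma^2}\quad\text{satisfies}\quad\mathbb E[D_i\mid\mathcal F_{i-1}]\ge2w.$$

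Set $D_i=2w$ for items not begun. Then $0\le D_i\le L$ for a deterministic $L=O(\varepsilon^{-2})$.

For $0\le\lambda\le1/L$, we have $e^{-\lambda D_i}\le1-\lambda(1-\lambda L/2)D_i$. Since $nw=qN'$, iterated conditioning and Markov's inequality give

$$\Pr\Big\{\sum_{i\le n}D_i\le2qN'-\varepsilon N\Big\}\le\exp(-\lambda\varepsilon N+\lambda^2LqN').$$

Use $qN'\le2N/\varepsilon$ and $\lambda=\varepsilon^2/(4L)$. The bound is then at most $\exp\{-\varepsilon^3N/(8L)\}=O(\varepsilon^2)$.

If there is no default, the triangle inequality and $nw^2\le qN'$ give

$$w^2\sum_{i\le n}(W_i-\mu)^2\le qN'(\hat\sigma+|\nu-\mu|)^2\le qN'\sigma^2(1+\varepsilon^2).$$

Outside the exceptional event, therefore,

$$K/x\ge2qN'-\varepsilon N-qN'(1+\varepsilon^2)\ge qN'-3\varepsilon N.$$

As $x\le1$, this proves (a).

(b) The hypothesis implies $\gamma\le q\le1/x$. Choose a plan on the true tree and $V'>V$ with $CV'/\sigma^2\le x(1+\gamma/2)$. Submit it with $n=\lceil qN'V'/\sigma^2\rceil$ and answer truthfully. Because $V\ge\sigma^2$, this is admissible for large $N$.

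Now $w\le\sigma^2/V'$. By the law of large numbers, uniformly over the stated pilots and contracts,

$$w^2\sum_{i\le n}(W_i-\nu)^2\le qN'\{\sigma^2V/V'+o_P(1)\}.$$

Also,

$$nC\le(xq+\gamma/2)N'+O(1)\le(t-\gamma/2)N'+O(1).$$

Thus the variance check passes and the grant suffices with probability $1-o(1)$. The expected payoff is at least $B+tN'-nC-o(N)$, which proves (b). ∎

### B.3 From Delivery to Power

**Lemma B.2.** *Suppose $N'/N\to\kappa$ and, for some $k_0\ge0$ and every $\gamma>0$, the probability of no default and $k\ge k_0-\gamma$ tends to one. Then efficiency is at least $\kappa(1+k_0)$.*

*Proof.* Fix $h$ and $\alpha$, and put $\delta=h\sigma/\sqrt N$ and $\mu_0=\mu-\delta$. Since $S^2\ge\varepsilon N/2$, we have $b\le3\varepsilon^3$.

For any threshold $z'$, the function $u=u_{z'}$ satisfies $\partial_Qu=-u''/2$. When $Q\le1-\varepsilon/2$, its second, third, and fourth derivatives in $X$ are bounded by $4/\varepsilon^2$. Suppose $|\xi|\le b$, $0\le v\le b^2$, and $Q+v\le1-\varepsilon/2$. Taylor expansion, first in $Q$ and then in $X$, gives

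$$\begin{aligned}|u(X+\xi,Q+v)-u(X,Q)-u'(X,Q)\xi|&\le\frac4{\varepsilon^2}\Big(\frac{|\xi^2-v|}2+\frac{|\xi|^3}6+\frac{|\xi|v}2+\frac{v^2}8\Big)\\&\le\frac4{\varepsilon^2}\big(|\xi^2-v|+bv\big).\end{aligned} \tag{13}$$

Set all increments to zero after default or after $Q_i$ first exceeds $1-\varepsilon$. Then $Q_i\le1-\varepsilon/2$ throughout. Let $X$ and $Q$ be the final values.

Sum (13) with $\xi=\xi_i$ and $v=\xi_i^2$. As long as betting continues,

$$M_j\ge u_z(X_j,Q_j)+\alpha\sqrt\varepsilon-12\varepsilon.$$

Before any bet, $b\,u_z'\le3\varepsilon^{5/2}$. For large $N$, betting therefore never stops for lack of wealth. In the absence of default, $\phi\ge u_z(X,Q)$.

Next let $\tilde\xi_i=w_i(W_i-\mu)/S$, stopped in the same way. These are martingale differences by (12). Since $\sum w_i^2\le I$,

$$\sum_i(\xi_i-\tilde\xi_i)^2\le\delta^2/\varepsilon=O(\varepsilon^8).$$

Cauchy–Schwarz gives $\sum_i|\tilde\xi_i^2-\xi_i^2|=O(\varepsilon^4)$. Sum (13) with $\xi=\tilde\xi_i$ and $v=\xi_i^2$, and take expectations. Uniformly in $z'$,

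$$\mathbb E\,u_{z'}\Big(\sum_i\tilde\xi_i,Q\Big)=\Phi(-z')+O(\varepsilon). \tag{14}$$

Fix $\gamma\in(0,1/2)$. With probability tending to one, the pilot is good, there is no default, and $k\ge k_0-\gamma$. By Chebyshev's inequality, we may also require the principal's $m$ fresh labels to satisfy $\sum(Y_i-\nu)^2\le m\hat\sigma^2+\varepsilon^2N$. On this event,

$$Q\le\frac{\big(\sqrt{I\hat\sigma^2+\varepsilon^2N}+|\nu-\mu_0|\sqrt I\big)^2}{S^2}=\frac{1+O(\varepsilon^2)}{1+2\varepsilon}\le1-\varepsilon.$$

No increment is then discarded, so $X=\sum_i\tilde\xi_i+\delta I/S$. Since $I\ge(1+k)N'-1$, for large $N$ we also have

$$\delta I/S\ge a:=h\sqrt{\kappa(1+k_0-2\gamma)}.$$

Applying (14) with $z'=z-a$ yields $\mathbb E\phi\ge\Phi(a-z)-o(1)$. Finally, $z\to z_\alpha$ and $\gamma$ is arbitrary. ∎

## C GUARANTEES UNDER UNKNOWN TECHNOLOGY

### C.1 Sufficiency in Theorem 5.1

Condition (1) ensures that (8) lies in $[0,1]$. Define

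$$\Pi(k)=\tau(k)-x\{k+\tau(k)\}=x\{r\tau(k)-k\}.$$

For $k<k'$, consider the difference $\min\{k',\Gamma(s)\}-\min\{k,\Gamma(s)\}$, which lies in $[0,k'-k]$. If $k'\le\Gamma(r)$, it equals $k'-k$ for $s\ge r$. By left-continuity, it is also positive just below $r$. Hence $r\{\tau(k')-\tau(k)\}>k'-k$. If $k\ge\Gamma(r)$, the difference vanishes for $s\le r$, so $r\{\tau(k')-\tau(k)\}\le k'-k$.

Thus $\Pi$ starts at zero, increases strictly on $[0,\Gamma(r)]$, and has maximum $\Pi^\star=\Pi(\Gamma(r))$.

The provider's payoff is at most zero on default and equals $B+tN'-K$ otherwise. It never exceeds $N$. By Lemma B.1(a), every strategy has expected payoff at most

$$\mathbb E\big[\mathbf 1\{\text{no default}\}\{B+N'\Pi(k)^+\}\big]+O(\varepsilon N). \tag{15}$$

Suppose $\Gamma(r)>0$, so that $\Pi^\star>0$. Lemma B.1(b) shows that the supremum payoff is at least $N'\Pi^\star-o(N)$. As $B=o(N)$, best responses satisfy

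$$\mathbb E\big[\Pi^\star-\mathbf 1\{\text{no default}\}\Pi(k)^+\big]\to0.$$

The integrand is nonnegative. It is bounded away from zero on default and, for each $\gamma>0$, when $k\le\Gamma(r)-\gamma$. Both events have vanishing probability.

Suppose instead that $\Gamma(r)=0$. Then $\Pi^+=0$, while promising zero earns $B$. For a best response, (15) gives $B\Pr(\text{default})\le O(\varepsilon N)+\sqrt N$. The default probability is $O(\sqrt\varepsilon)$.

In both cases Lemma B.2 applies with $\kappa=1$ and $k_0=\Gamma(r)$. ∎

*Remark.* When $\Gamma(r)>0$, this proof covers all strategies within $o(N)$ of optimal. A provider can meet that standard without knowing the label law. For every plan, $C$ and $V-\sigma^2=\mathbb E(W-Y)^2$ are linear in that law with nonnegative coefficients. Thus $F$ and $\Pi^\star$ are continuous at positive laws. The strategy in Lemma B.1(b) passes its checks with slack, so it remains nearly optimal on a neighborhood of the law. Promising zero is nearly optimal where $\Pi^\star$ is small. Cover a compact set of laws by finitely many such neighborhoods and let the pilot select one. Shrinking the tolerance and enlarging the set slowly with $N$ gives the required strategies.

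### C.2 Necessity in Theorem 5.1

The direction $\ell(s,y)=\rho(s,y)(y-\mu)/\sigma^2$ changes the label law and leaves the channel fixed. It has $\ell(o)/\rho(o)=\mathbb E[Y-\mu\mid o]/\sigma^2$. Hence $J_d(\ell)\le1/\sigma^2$, and $J_d(\ell)=0$ for the policy that stops immediately. Lemma A.1 gives

$$f\le\liminf_{N\to\infty}\frac1N\,\mathbb E[\text{number of items reviewed or labeled}]. \tag{16}$$

Fix a label law and a grid $0<r_1<\dots<r_H$, and put $x_j=1/(1+r_j)$. For small $\eta>0$, instance $j$ has two procedures at the root, each returning a guess of $Y$. Their symmetric error rates are $\eta$ and $2\eta$, and their costs are $(1+\eta)x_j$ and $x_j$. Let $r_j^\eta$ be its gain.

Plan (5), using the first procedure with $m_U=U$ and $\pi=\sqrt\eta$, has

$$CV\le\{(1+\eta)x_j+\sqrt\eta\}(\sigma^2+\sqrt\eta).$$

Therefore $\liminf_{\eta\downarrow0}r_j^\eta\ge r_j$.

At each instance take best responses attaining the guarantee. Pass to a common subsequence along which expected payment divided by $N$ tends to $t_j\le1$, and expected review cost divided by $N$ tends to $x_jq_j\le t_j$. Each reviewed item costs at least $x_j$, and at most $N-T$ labels are bought. Thus (16) gives

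$$k_j:=q_j-t_j\ge\Gamma(r_j^\eta). \tag{17}$$

The instances differ only in the scale of their costs. Provider $j$ can copy provider $j-1$, and provider 1 can do no review. With $t_0=q_0=k_0=0$, optimality implies

$$t_j-x_jq_j\ge t_{j-1}-x_jq_{j-1}.$$

Equivalently, $(k_j-k_{j-1})/r_j\le t_j-t_{j-1}$. Sum over $j$, put $1/r_{H+1}=0$, and use (17):

$$\sum_{j=1}^H\Gamma(r_j^\eta)\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)\le\sum_{j=1}^H\frac{k_j-k_{j-1}}{r_j}\le t_H\le1. \tag{18}$$

As $\eta\downarrow0$, monotonicity and left-continuity give $\liminf\Gamma(r_j^\eta)\ge\Gamma(r_j)$. The resulting expressions are lower sums for the integral in (1), and their supremum over grids equals that integral. ∎

This argument uses validity only under the true channel, and the budget only in expectation. It also allows the principal to observe every procedure and result. Nonnegative payments can be replaced by the provider's right to decline at the start.

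### C.3 Proof of Proposition 5.3

Choose the grid and $\eta$ so that the left side of (18) exceeds $\theta$. Then $t_H>\theta$. A provider with the same channel and zero costs can copy provider $H$. Along the chosen subsequence, its best responses eventually receive expected payment at least $\theta N$. Hence $\mathbb EK_N\le(1-\theta)N$ along that subsequence, and Theorem 4.1 applies. ∎

### C.4 Proof of Theorem 5.4

Validity was proved in Appendix B.1. Let provider $j$ have gain $r_j$ and bid $k_j$. With $t=1$, its profit rate is

$$\Pi_j(k)=1-\frac{1+k}{1+r_j}=\frac{r_j-k}{1+r_j}.$$

Lemma B.1(a) bounds its equilibrium payoff by

$$B\{1-\Pr(j\text{ defaults})\}+N'\,\mathbb E\big[\mathbf 1\{k_j\text{ wins}\}\Pi_j(k_j)^+\big]+o(N). \tag{19}$$

Consider any rule that replaces $k_j$ by a bid $k_j'$. The provider can bid $k_j'$ when the pilot is good and $\Pi_j(k_j')\ge\gamma$, and bid zero otherwise. By Lemma B.1(b), with $\gamma$ arbitrarily small, its supremum payoff is at least

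$$B+N'\,\mathbb E\big[\mathbf 1\{k_j'\text{ wins}\}\Pi_j(k_j')^+\big]-o(N). \tag{20}$$

Take $k_j'=k_j$. Since $B$ is a fixed fraction of $N$, (19) and (20) show that the default probability tends to zero.

Let $k$ be the highest bid and $a=\inf\{a':\limsup_N\Pr(k\le a')>0\}$. Suppose $a<r_{(2)}$. Put $\gamma=(r_{(2)}-a)/6$ and $E=\{k\le a+\gamma\}$. Along a subsequence $\Pr(E)$ is bounded away from zero, while $\Pr(k\le a-\gamma)\to0$. Along a further subsequence, one of the two providers with the largest gains, say $j$, has $\Pr(E\text{ and }j\text{ wins})\le\Pr(E)/2$.

Let $j$ raise every bid of at most $a+\gamma$ to a grid point in $(a+\gamma,a+2\gamma]$. It then wins throughout $E$ and loses nothing outside $E$. By (19) and (20), it can improve its payoff by at least

$$\frac{N'\Pr(E)}{1+r_j}\Big\{(r_j-a-2\gamma)-\frac{r_j-a+\gamma}2\Big\}-o(N)\ge\frac{N'\Pr(E)\gamma}{2(1+r_j)}-o(N).$$

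This contradicts equilibrium. Hence $a\ge r_{(2)}$, and Lemma B.2 applies with $\kappa=1-\zeta$ and $k_0=r_{(2)}$. ∎

## D PROOF OF PROPOSITION 6.1

Take binary labels with $\mu=1/2$ and two procedures at the root. One is free and has symmetric error $\eta\le1/4$. The other costs $\eta^2$ and has symmetric error $\eta'\in(0,\eta)$. The plan used in Appendix C.2 shows that $\liminf_{\eta'\downarrow0}(1+r)\ge\eta^{-2}$. Fix $\eta'$ so that $\sqrt{1+r}\ge3/(4\eta)$.

For every label and guess, the free procedure gives that guess at least $1-\eta$ times the probability that the costly one does. The provider can substitute the free result for the costly one on each item. It can keep the law of its behavior on later items unchanged by giving its original strategy a privately simulated history. Payments are nonnegative and additive, so this deviation earns at least $(1-\eta)\mathbb ET$ at no cost.

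A best response therefore has expected review cost at most $\eta N+\sqrt N$. It runs the costly procedure on at most $N/\eta+o(N)$ items in expectation. This step is the incentive-collapse argument of Bastani and Cachon (2025) and Yin et al. (2026).

Take the direction with $\ell(\varnothing,1)=1$ and $\ell(\varnothing,0)=-1$. Split these values equally between the free procedure's two results, and according to the channel for the costly procedure. A policy that starts with the costly procedure has $J_d\le4$. One that starts with the free procedure has $J_d=\Pr(\text{label bought})/\{\eta(1-\eta)\}$. One that starts with the label has $J_d\le1/\{\eta(1-\eta)\}$.

Lemma A.1 thus applies with

$$\chi(o)=4\cdot\mathbf 1\{\text{costly review}\}+\frac{\mathbf 1\{\text{label bought}\}}{\eta(1-\eta)}.$$

At most $N$ labels are bought in expectation and $\sigma^2=1/4$, so

$$f\le\frac1\eta+\frac1{4\eta(1-\eta)}\le\frac3{2\eta}\le2\sqrt{1+r}.$$

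Letting $\eta\downarrow0$ makes $r$ arbitrarily large. ∎
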